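# Reinforcement Learning with $a^*$-Irrelevant Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction is $a^*$-irrelevant if the states that it merges share their optimal value and one optimal action. The values of all other actions may differ arbitrarily. We show that this is enough for exploration at the optimal rate in the numbers of abstract states, actions and episodes. With $N$ abstract state-action pairs per step, horizon $H$, returns in $[0,1]$ and abstraction error $\eta$, our algorithm `AUD-Q` has regret $\widetilde{\mathcal O}(H\sqrt{NK}+H\eta K)$ over $K$ episodes, without knowing $\eta$. The bound of Dong, Van Roy and Zhou needs the value of every action to be preserved, needs $\eta$ as an input, and has a leading term larger by $\sqrt H$. Our result covers every state-action aggregation that is accurate on the cells used by one optimal policy. If values in those cells may also exceed their nominal level by $\zeta$, we prove that the minimax regret acquires a term $(H^2N\zeta)^{1/3}K^{2/3}$. For sufficiently many cells and $\zeta\ge H\sqrt{N/K}$, our upper and lower bounds match in all parameters up to logarithms.

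## 1 Introduction

State abstraction is a basic way to make reinforcement learning feasible in large environments. The learner merges states into a few groups and keeps one estimate for each group and action. A coarser abstraction has fewer parameters, but the process seen through it is no longer Markov. The mixture of true states behind each group changes whenever the learner changes its policy, which makes exploration difficult.

Li, Walsh and Littman (2006) arranged abstractions in a hierarchy according to what they preserve. Its three coarsest levels preserve the optimal value of every action ($Q^*$-irrelevance), one optimal action and its value ($a^*$-irrelevance), or only an optimal action ($\pi^*$-irrelevance). The last level does not permit efficient learning, as the standard combination-lock examples show (Krishnamurthy et al., 2016; Du et al., 2020). For the middle level, Li et al. (2006) and Hutter (2014) showed that an optimal policy can be recovered from a surrogate decision process. These results do not bound the cost of exploration. When the abstraction is exact and initial states are i.i.d., a polynomial sample bound can be extracted from the theory of Bellman rank (Jiang et al., 2017). With $S$ abstract states and $A$ actions, however, the direct bound on that rank is $\mathcal O(S^2A)$. The sample bound is quadratic in the rank, and the robust version multiplies the approximation error by its square root.

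The closest work is Dong, Van Roy and Zhou (2019). Building on Jin et al. (2018), they proved that optimistic Q-learning has regret proportional to $\sqrt{NK}$ on an aggregation with $N$ cells, plus an approximation term that does not grow with $N$. They require $Q^*$ to be nearly constant on *every* cell, so the abstraction must record exactly how bad each bad action is. To our knowledge, it has remained open whether such a guarantee holds for $a^*$-irrelevant abstractions. We show that it does. Table 1 compares the results.

**Table 1.** Regret bounds with logarithms omitted and returns scaled to $[0,1]$. Here $N$ is the number of cells per step, and $\eta,\zeta$ are the errors in Assumption 1. The lower bound holds in the parameter ranges of Theorem 3.2 and Proposition 3.1.

| Result | Cells that must be accurate | Regret | Errors known |
|---|---|---|---|
| `AQ-UCB` (Dong et al., 2019) | all | $\sqrt{H^3NK}+H\eta K$ | $\eta$ |
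| `AUD-Q` (this work) | optimal cells | $\sqrt{H^2NK}+(H\eta+\zeta)K$ | none |
| `AUD-Q` (this work) | optimal cells | $\sqrt{H^2NK}+(H^2N\zeta)^{1/3}K^{2/3}+H\eta K$ | $\zeta$ |
| Lower bound (this work) | optimal cells | $\sqrt{HNK}+(H^2N\zeta)^{1/3}K^{2/3}+H\eta K$ | both |

Our contributions are the following.

- **Exploration with $a^*$-irrelevant abstractions.** We prove regret $\widetilde{\mathcal O}(H\sqrt{SAK}+H\eta K)$ with no structural assumption on the transitions and with adversarial initial states.
- **The `AUD-Q` algorithm.** Each cell compares its bootstrapped estimate with the returns actually collected after it. A cell that fails this audit is restarted with a larger tolerance and a penalty on its index. The penalty exactly pays for the drift that the tolerance allows.
- **Lower bounds.** The dependence on both errors is optimal up to logarithms. The leading term $H\sqrt{NK}$ is already unavoidable at $\zeta=H\sqrt{N/K}$. For exact abstractions, a factor $\sqrt H$ remains between our bounds.

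## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide logarithmic factors. We assume that all maps are measurable and that optimal actions exist.

### 2.1 Problem Setting

The learner interacts with an unknown Markov decision process (MDP) for $K\ge2$ episodes of $H$ steps. Let $\mathcal S_h$ be the set of states that can occur at step $h$. This set is unknown and may be infinite. Each state has a nonempty set of feasible actions, and $\mathcal P_h$ is the set of feasible state-action pairs.

An adversary who sees the past chooses the initial state $s_1^k$ of episode $k$. At step $h$ the learner observes $s_h^k$ and picks a feasible action $a_h^k$. The reward $r_h^k$ and the next state are drawn from a distribution that depends only on $(h,s_h^k,a_h^k)$. Rewards are nonnegative. From any state and under any policy, their sum is at most one almost surely.

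### 2.2 Performance Measure

Let $V_h^*$ and $Q_h^*$ be the optimal value functions, with $V^*_{H+1}=0$. Let $G_h^k=\sum_{j=h}^Hr_j^k$ be the return from step $h$. The regret is

$$R(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-G_1^k\big).$$

By the Bellman equations,

$$\mathbb E[R(K)]=\mathbb E\sum_{k,h}\big(V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\big).\tag{1}$$

### 2.3 Aggregation

The learner is given maps $\phi_h:\mathcal P_h\to[N]$, which it can evaluate on the feasible pairs of its current state. Their level sets are called *cells*. A state abstraction $\psi_h:\mathcal S_h\to[S]$ for an MDP with $A$ actions is the special case $\phi_h(s,a)=(\psi_h(s),a)$, with $N=SA$.

**Definition 1 ($a^*$-Irrelevance).** A state abstraction is $a^*$-irrelevant with error $\eta$ if, for each step $h$ and label $z$, there are an action $a_{h,z}$ and a number $v_{h,z}\in[0,1]$ such that

$$v_{h,z}-\eta\le Q_h^*(s,a_{h,z})\le V_h^*(s)\le v_{h,z}\qquad\text{whenever }\psi_h(s)=z.$$

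For $\eta=0$ this is the notion of Li et al. (2006).

### 2.4 Assumptions

**Assumption 1 (Accuracy on Optimal Cells).** There is a deterministic policy $\pi$ with the following property. Call a cell at step $h$ *optimal* if it contains a pair $(s,\pi_h(s))$. Each optimal cell $c$ has a nominal value $\theta_h(c)\in[0,1]$ such that

- $V_h^*(s)\le\theta_h(c)$ whenever $(s,\pi_h(s))$ lies in $c$;
- $\theta_h(c)-\eta\le Q_h^*(p)\le\theta_h(c)+\zeta$ for every pair $p$ in $c$.

Here $\eta,\zeta\ge0$. Nothing is assumed about the other cells, and the learner does not know which cells are optimal.

**Remark 2.1.** Definition 1 implies Assumption 1 with $\zeta=0$. So does the assumption of Dong et al. (2019) that $Q_h^*$ varies by at most $\eta$ on every cell: take $\pi$ optimal and $\theta_h(c)=\sup_{p\in c}Q_h^*(p)$. A positive $\zeta$ allows an action that is optimal in some states to be worth more in other states, where an even better action is available. With $\zeta=1$ the assumption is purely one-sided.

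**Remark 2.2.** An $a^*$-irrelevant state abstraction can be exponentially smaller than any $Q^*$-irrelevant one. Take $H=1$, let one action always pay $1$, and let the other actions pay an arbitrary pattern of zeros and ones that depends on the state. One label satisfies Definition 1, while $Q^*$-irrelevance needs $2^{A-1}$ labels. In every MDP, $A\lceil1/\eta\rceil$ labels suffice for Definition 1 with $\eta>0$: record an optimal action and the rounded optimal value.

## 3 Algorithm and Analysis

**Challenges.** The usual analysis compares each estimate with the true value of its cell. Under Assumption 1, a non-optimal cell has no such value, and its estimate can become stale.

For example, let $H=1$. In the first $K/2$ episodes, cells $a$ and $c$ are available and both pay $1/2$. Afterwards, cells $b$ and $c$ are available and pay $1/4$ and $0$. Assumption 1 holds with $\eta=\zeta=0$ and optimal cells $a,b$. An optimistic averaging rule plays $c$ about $K/4$ times in the first half. It then needs $\Omega(K)$ further plays to unlearn its estimate.

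A constant step size forgets old data, but balancing noise against lag then leads to a $K^{2/3}$ bound. One could instead discard any cell whose estimate drifts. For $H>1$, though, the estimates of optimal cells also drift as the optimism at later steps wears off. Moreover, a safe threshold for discarding depends on the unknown $\eta$.

### 3.1 The `AUD-Q` Algorithm

**Algorithm Details.** Audited Q-learning (`AUD-Q`) takes an accuracy $\lambda\in[1/K,1/2]$, an allowance $\zeta_0\ge0$ and a confidence level $\delta\in(0,1)$. Define

$$L=\log\frac{8HNK^2}{\delta},\qquad\Gamma=4H+1,\qquad n_0=\Big\lceil\frac{\Gamma HL}{\lambda^2}\Big\rceil,$$

$$w_n=\frac{4H+\min\{n,n_0\}}{\Gamma},\qquad\beta_n=\frac{L}{\lambda w_n}\qquad(n\ge0).$$

Each cell at each step stores a counter $n$, an estimate $q$, an average return $g$ and a tolerance $\tau$. Its *index* is

$$u=\min\Big\{1,\ q+\beta_n-\frac{\tau}{4H}\Big\}.$$

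> **Algorithm 1: `AUD-Q`**
>
> Initialize every cell with $(n,q,g,\tau)=(0,1,0,\lambda)$. In each episode $k=1,\dots,K$:
>
> 1. For $h=1,\dots,H$, play a feasible action whose cell has the largest index, and call this index $U_h^k$. Set $U_{H+1}^k=0$.
> 2. After the episode, for each $h$, update the cell visited at step $h$:
>    - Set $n\leftarrow n+1$, and then $q\leftarrow q+(r_h^k+U_{h+1}^k-q)/w_n$.
>    - If $n\le n_0$, set $g\leftarrow g+(G_h^k-g)/n$.
>    - **Audit.** If $g>q+2\beta_n+\zeta_0+\tau$, the audit fails. In that case set $(n,q,g,\tau)\leftarrow(0,1,0,2\tau)$.

**Design Features.** The algorithm combines three mechanisms.

- **(Two Estimates.)** On an optimal cell, $q$ is roughly an upper estimate of $\theta_h(c)$ and $g$ is roughly a lower estimate of $\theta_h(c)+\zeta$. Such a cell therefore passes the audit once $\tau$ is moderately large, however far $q$ has fallen from its initial value.
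- **(Penalty Instead of Elimination.)** A cell with tolerance $\tau$ can contribute about $\tau/(4H)$ of extra error per visit through drift. We subtract that amount from its index. No cell is ever removed, so $\eta$ need not be known.
- **(Bounded Memory.)** The step size stops decreasing after $n_0$ visits. The allowance $\zeta_0$ is then paid for once per restart, and not at every visit.

**Remark 3.1.** Up to the cap $n_0$ and the constant $4$, the step size is that of Jin et al. (2018). The bonus of order $1/n$, and the quadratic comparison function in its analysis, follow the quasi-optimism technique of Lee and Oh (2025). Testing a claimed guarantee against realized rewards is a familiar device in model selection (Pacchiano et al., 2020). A $K^{2/3}$ rate from short-memory optimistic updates also appears in Markov games (Tian et al., 2021). The main new step here is Lemma A.5, which bounds the error of a cell without assigning it a true value.

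### 3.2 Theoretical Analysis

**Theorem 3.1.** *Suppose that Assumption 1 holds. With probability at least $1-\delta$, `AUD-Q` satisfies*

$$R(K)\le6\big(\lambda+H\eta+(\zeta-\zeta_0)_+\big)K+\frac{28H^2NL^3}{\lambda}+\frac{6H^2NL^2\zeta_0}{\lambda^2}.$$

All proofs are in Appendix B. Tuning the inputs gives the bounds in Table 1.

**Corollary 3.1.** *Suppose that Assumption 1 holds. Let $\lambda_1=H\sqrt{NL^3/K}$ and $\lambda_2=(H^2NL^2\zeta/K)^{1/3}$. Each of the following holds with probability at least $1-\delta$.*

*(i) With $\zeta_0=0$ and $\lambda=\min\{\lambda_1,1/2\}$,*

$$R(K)\le34H\sqrt{NKL^3}+6(H\eta+\zeta)K.$$

*In particular, on an $a^*$-irrelevant abstraction with unknown error $\eta$,*

$$R(K)\le34H\sqrt{SAKL^3}+6H\eta K.$$

*(ii) With $\zeta_0=\zeta$ and $\lambda=\min\{\max\{\lambda_1,\lambda_2\},1/2\}$,*

$$R(K)\le40\max\Big\{H\sqrt{NKL^3},\ (H^2NL^2\zeta)^{1/3}K^{2/3}\Big\}+6H\eta K.$$

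**Remark 3.2.** Dong et al. (2019) let each reward lie in $[0,1]$ and measure the aggregation error $\epsilon$ on that scale. On their scale, part (i) gives $\widetilde{\mathcal O}(\sqrt{H^4NK}+\epsilon HK)$, compared with their $\widetilde{\mathcal O}(\sqrt{H^5NK}+\epsilon HK)$. Like their algorithm, `AUD-Q` stores $\mathcal O(HN)$ numbers and makes a constant number of updates per step.

In continuum-armed bandits, smoothness is needed only around the optimum (Kleinberg et al., 2008; Bubeck et al., 2011). The standard contextual and episodic results assume it everywhere (Slivkins, 2014; Sinclair et al., 2019). Corollary 3.1 gives the same covering-dimension exponent under the weaker condition.

**Corollary 3.2.** *Suppose that each $\mathcal P_h$ lies in a known metric space which, for every $\rho\in(0,1]$, can be partitioned into $\mathcal O(\rho^{-d})$ sets of diameter at most $\rho$. Let $\pi^*$ be an optimal policy. If*

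$$|Q_h^*(p)-Q_h^*(o)|\le\operatorname{dist}(p,o)\qquad\text{for all }p\in\mathcal P_h\text{ and all }o=(s,\pi_h^*(s)),$$

*then `AUD-Q` on a suitable partition has regret $\widetilde{\mathcal O}(HK^{(d+1)/(d+2)})$ with probability at least $1-\delta$.*

### 3.3 Lower Bounds

**Theorem 3.2.** *Let $N\ge17$, $\zeta\in[0,1]$, $K\ge H^2N$ and $H\zeta^2K\le N^4/16$. For every learner there are an MDP, an aggregation satisfying Assumption 1 with $\eta=0$, and a fixed sequence of initial states such that*

$$\mathbb E[R(K)]\ge\frac1{600}\max\Big\{\sqrt{HNK},\ (H^2N\zeta)^{1/3}K^{2/3}\Big\}.$$

The first term is the usual tabular lower bound (Jin et al., 2018). The second term is new. Its proof uses state-dependent action sets, and adapts the device of removing the best arm after each phase from sleeping bandits (Kleinberg et al., 2010).

The next proposition records the cost of $\eta$. Both constructions are standard. See Van Roy (2006) for approximation losses of the first kind, and Krishnamurthy et al. (2016) for combination locks.

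**Proposition 3.1.** *Let $H\eta\le1$. For every learner:*

*(i) There is an instance of Assumption 1 with $N=1$ and $\zeta=0$ on which $\mathbb E[R(K)]\ge H\eta K/2$.*

*(ii) Let $\ell=\lceil\log_2(2K)\rceil$. There is an instance of Definition 1 with $S=1$ and $A=2$, in which the shared actions are exactly optimal, on which $\mathbb E[R(K)]\ge\lfloor H/\ell\rfloor\eta K/2$.*

**Remark 3.3.** These bounds have three consequences.

- In the range of Theorem 3.2, if $\zeta\ge H\sqrt{N/K}$ and $H\eta\le1$, the minimax regret under Assumption 1 is
$$\widetilde\Theta\big((H^2N\zeta)^{1/3}K^{2/3}+H\eta K\big).$$
- Let $N\ge\max\{17,3H\}$, $K\ge H^2N$ and $\zeta=H\sqrt{N/K}$. Theorem 3.2 then gives $\Omega(H\sqrt{NK})$, matching Corollary 3.1(i). So a perturbation that vanishes as $K$ grows already makes the problem harder than the tabular one by a factor $\sqrt H$.
- Part (ii) of Proposition 3.1 shows that the condition on optimal values is needed even when the abstraction represents an optimal policy exactly.

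## 4 Discussions and Conclusions

We showed that preserving one optimal action and its value is enough for regret of order $\sqrt{SAK}$, with an approximation term that does not depend on the size of the abstraction. The audit lets the learner use cells that have no true value, without knowing the abstraction error.

We did not determine the exact power of $H$ when both errors are very small. For $\eta=\zeta=0$, the minimax regret lies between $\sqrt{HNK}$ and $H\sqrt{NK}$ up to logarithms. By Theorem 3.2, a guarantee at the lower of these rates could not tolerate $\zeta=H\sqrt{N/K}$, as ours does. We also do not know whether the bound of Corollary 3.1(ii) is attainable without knowing $\zeta$.

---

# Appendix

## A Notations and Useful Lemmas

### A.1 Notations

- A *run* of a cell is a maximal sequence of its visits made with the same tolerance. Every visit of a run, except possibly the last, passes the audit.
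- A visit is *young* if it is among the first $n_0$ visits of its run, and *old* otherwise. This is known when the action is chosen.
- $y_h^k=r_h^k+U_{h+1}^k$ is the target of the update.
- $Y_h^k=r_h^k+V_{h+1}^*(s_{h+1}^k)$ and $\mu_h^k=Q_h^*(s_h^k,a_h^k)$.
- $f(x)=(1-2\lambda)x+\lambda x^2$. On $[0,1]$ we have $0\le f'\le1$ and $x-\lambda\le f(x)\le x$.
- $\Lambda=\lambda+H\eta+(\zeta-\zeta_0)_+$.

Both $Y_h^k$ and $G_h^k$ lie in $[0,1]$. Given the history up to the choice of $a_h^k$, the mean of $Y_h^k$ equals $\mu_h^k$, and the mean of $G_h^k$ is at most $\mu_h^k$. When a cell or a run is fixed, we index all these quantities by the visit number.

### A.2 Supporting Lemmas

**Lemma A.1 (Step Sizes).** *Fix a run. Let $q_0=1$, and let $q_n$ be the estimate computed at its $n$-th visit, before the audit.*

*(i) For $n\ge1$ we have $q_n=\sum_{i=1}^n\alpha_{n,i}y_i$, where the weights are deterministic, sum to one, and lie in $[0,1/w_n]$.*

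*(ii) For $m\ge1$ and $m'=\min\{m,n_0\}$,*

$$\sum_{n=1}^m(q_{n-1}-y_n)=w_0(q_0-q_m)+\frac1\Gamma\sum_{n=1}^{m'}(q_{n-1}-q_m).$$

**Proof.** Since $w_1=1$ and $w_n\ge1$ for $n\ge1$, the estimate $q_n$ is a convex combination of $y_1,\dots,y_n$. We have $\alpha_{n,n}=1/w_n$. For $i<n$, induction and $w_n-1\le w_{n-1}$ give

$$\alpha_{n,i}=\Big(1-\frac1{w_n}\Big)\alpha_{n-1,i}\le\frac{w_n-1}{w_nw_{n-1}}\le\frac1{w_n}.$$

For (ii), the update gives $q_{n-1}-y_n=w_n(q_{n-1}-q_n)$. Write $w_n=w_0+\sum_{i=1}^n(w_i-w_{i-1})$ and exchange the sums. The increment $w_i-w_{i-1}$ is $1/\Gamma$ for $i\le n_0$ and zero afterwards. $\square$

**Lemma A.2 (Ranges).** *All indices lie in $[-1,1]$, and all estimates and targets are at least $-1$. A cell with $n=0$ has index $1$. Each cell has at most $2L$ runs.*

**Proof.** We show by induction over episodes that every cell at step $h$ satisfies

$$\tau<4,\qquad q\ge-\frac{H-h}H,\qquad u\ge-\frac{H-h+1}H.$$

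These hold initially, and the third follows from the first two. By the third inequality at step $h+1$, every target at step $h$ is at least $-(H-h)/H$. So the update preserves the second inequality. An audit can fail only if $\tau<g-q\le2$, so doubling preserves the first.

If $n=0$, then $q=1$ and $\beta_0\ge1\ge\tau/(4H)$, so the index is $1$. Finally, the tolerances have the form $2^i\lambda<4$ with $\lambda\ge1/K$. There are at most $\log_2(8K)\le2L$ such values. $\square$

**Lemma A.3 (High Probability Event).** *With probability at least $1-\delta$, the following event $E$ holds. For every step, every cell and every $n\ge1$ consecutive visits to that cell, numbered $1,\dots,n$,*

$$\sum_{i=1}^n\alpha_{n,i}\big(f(Y_i)-f(\mu_i)\big)\ge-\beta_n,\tag{2}$$

$$\sum_{i=1}^n(G_i-\mu_i)\le\lambda n+\frac L\lambda.\tag{3}$$

*In addition, for every step $h$,*

$$\sum_{k:\ \text{the visit at step }h\text{ is old}}\big(G_h^k-V_h^*(s_h^k)\big)\le\lambda K+\frac L\lambda.\tag{4}$$

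**Proof.** Fix the step, the cell, the length $n$, and the position of the first of the $n$ visits among all visits to the cell. Terms belonging to visits that never occur are set to zero. At each visit we condition on the history up to the choice of its action. Earlier visits to the cell lie in earlier episodes, so their variables are determined by this history.

Put $t_i=\lambda w_n\alpha_{n,i}\in[0,\lambda]$, $\xi_i=Y_i-\mu_i$ and $X_i=t_if'(\mu_i)\xi_i$. Then $X_i$ has conditional mean zero and $|X_i|\le1/2$. Since $f$ is quadratic,

$$t_i\big(f(Y_i)-f(\mu_i)\big)=X_i+\lambda t_i\xi_i^2\ge X_i+X_i^2.$$

For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Hence

$$\mathbb E\exp\Big(-\sum_{i=1}^nt_i\big(f(Y_i)-f(\mu_i)\big)\Big)\le1.$$

By Markov's inequality and $\beta_n=L/(\lambda w_n)$, inequality (2) fails with probability at most $e^{-L}$.

Each term of (3) has conditional mean at most zero and conditionally lies in an interval of length one. By Hoeffding's lemma, their sum $Z$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2n/8}$. So (3) fails with probability at most $e^{-L}$. The same argument over the $K$ episodes gives (4), because the age of a visit is known when its action is chosen.

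There are at most $2HNK^2+H$ inequalities in total, and a union bound finishes the proof. $\square$

**Lemma A.4 (Near-Optimism).** *On $E$, we have $U_h^k\ge V_h^*(s_h^k)-3\Lambda$ for all $h$ and $k$.*

**Proof.** Let $\tau^*$ be the smallest number of the form $2^i\lambda$, $i\ge0$, that is at least $3\Lambda$. Then $\tau^*<6\Lambda$. Put $\gamma=\eta+\tau^*/(4H)$. We prove by induction that, at the start of every episode, each optimal cell $c$ at step $h$ satisfies

$$\tau\le\tau^*\qquad\text{and}\qquad u\ge f(\theta_h(c))-(H-h+1)\gamma.\tag{5}$$

This holds in the first episode. If (5) holds in episode $k$, we may compare the chosen cell with the cell of $(s_h^k,\pi_h(s_h^k))$. The first part of Assumption 1 and the monotonicity of $f$ give

$$U_h^k\ge f(V_h^*(s_h^k))-(H-h+1)\gamma.\tag{6}$$

This is also true for $h=H+1$, where both sides vanish.

Suppose that (5) holds through episode $k$. Only visited cells change, so consider an optimal cell $c$ visited at step $h$ of episode $k$. Let this be the $n$-th visit of its run, and write $\theta=\theta_h(c)$. By (6) at step $h+1$ and $f'\le1$, every target in the run satisfies

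$$y_i\ge f(Y_i)-(H-h)\gamma.$$

Also $\mu_i\ge\theta-\eta$, and so $f(\mu_i)\ge f(\theta)-\eta$. Lemma A.1(i) and (2) now give

$$q_n+\beta_n\ge f(\theta)-\eta-(H-h)\gamma.\tag{7}$$

If the audit passes, then $\tau$ is unchanged, and (7) implies (5) for the next episode.

Suppose instead that the audit fails. The number $g$ averages the first $n'=\min\{n,n_0\}$ returns of the run. Since $\mu_i\le\theta+\zeta$ and $w_n\le n'$, inequality (3) gives

$$g\le\theta+\zeta+\lambda+\beta_n.$$

The right side of (7) is at least $\theta-\lambda-H\gamma$. Therefore

$$g-q_n-2\beta_n-\zeta_0\le(\zeta-\zeta_0)+2\lambda+H\eta+\frac{\tau^*}4\le2\Lambda+\frac{\tau^*}4\le\tau^*.$$

A failure thus requires $\tau<\tau^*$, which means $2\tau\le\tau^*$. After the restart the index equals $1$, so (5) holds again.

The lemma follows from (6), $f(x)\ge x-\lambda$ and $\lambda+H\gamma\le\Lambda+\tau^*/4\le3\Lambda$. $\square$

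The next lemma is deterministic and applies to every cell, optimal or not.

**Lemma A.5 (Error of One Run).** *Let $B=10HL^2/\lambda+2HL\zeta_0/\lambda^2$. Every run with $m+1$ visits satisfies*

$$\sum_{n=1}^{m+1}(U_n-y_n)\le\frac1\Gamma\sum_{n\text{ young}}(U_n-G_n)+\frac{\lambda m}H+B.$$

**Proof.** We first treat visits $1,\dots,m$, assuming $m\ge1$. Let $\tau$ be the tolerance of the run, $\kappa=\tau/(4H)$ its penalty, and $m'=\min\{m,n_0\}$. Define

$$d_n=q_{n-1}+\beta_{n-1}-\kappa-U_n.$$

The definition of the index gives $d_n\ge0$. By Lemma A.1(ii), and since $w_0(q_0-q_m)\le2$,

$$\sum_{n=1}^m(U_n-y_n)\le2+\frac1\Gamma\sum_{n=1}^{m'}(q_{n-1}-q_m)+\sum_{n=0}^{m-1}\beta_n-m\kappa-\sum_{n=1}^md_n.\tag{8}$$

We have $q_{n-1}\le U_n+d_n+\kappa$. Visit $m$ passed the audit, so

$$q_m\ge\frac1{m'}\sum_{n=1}^{m'}G_n-2\beta_m-\zeta_0-\tau.$$

Combining these two inequalities gives

$$\frac1\Gamma\sum_{n=1}^{m'}(q_{n-1}-q_m)\le\frac1\Gamma\sum_{n=1}^{m'}(U_n-G_n)+\sum_{n=1}^md_n+\frac{m'(\kappa+\tau)}\Gamma+\frac{m'}\Gamma(2\beta_m+\zeta_0).$$

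Now $\kappa+\tau=\Gamma\kappa$. The third term on the right is therefore at most $m\kappa$, and it is cancelled by the penalty in (8). The terms $d_n$ cancel as well. Since $m'/\Gamma\le w_m$ and $m'/\Gamma\le n_0/\Gamma\le2HL/\lambda^2$, the last term is at most $2L/\lambda+2HL\zeta_0/\lambda^2$.

For $n\ge n_0$ we have $\beta_n\le\lambda/H$. Hence

$$\sum_{n=0}^{m-1}\beta_n\le\frac{\lambda m}H+\frac{\Gamma L}\lambda\sum_{n=0}^{K-1}\frac1{4H+n}\le\frac{\lambda m}H+\frac{5HL^2}\lambda.$$

Substituting into (8), we obtain

$$\sum_{n=1}^m(U_n-y_n)\le\frac1\Gamma\sum_{n=1}^{m'}(U_n-G_n)+\frac{\lambda m}H+\frac{5HL^2+2L}\lambda+2+\frac{2HL\zeta_0}{\lambda^2}.$$

This also holds trivially for $m=0$.

By Lemma A.2, the last visit has $U_{m+1}-y_{m+1}\le2$ and $U_{m+1}-G_{m+1}\ge-2$. Adding it on the left, and on the right if it is young, therefore costs at most $3$. Finally, $2L/\lambda+5\le5HL^2/\lambda$ because $\lambda\le1/2$ and $L\ge1$. $\square$

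## B Main Proofs

### B.1 Proof of Theorem 3.1

Work on the event $E$. Define

$$D_h=\sum_{k=1}^K(U_h^k-G_h^k),\qquad D_{H+1}=0.$$

By Lemma A.4,

$$R(K)\le3\Lambda K+D_1.\tag{9}$$

Since $G_h^k=r_h^k+G_{h+1}^k$, we have $D_h-D_{h+1}=\sum_k(U_h^k-y_h^k)$. There are at most $2LN$ runs at step $h$. Summing Lemma A.5 over them gives

$$D_h-D_{h+1}\le\frac1\Gamma\sum_{k\text{ young}}(U_h^k-G_h^k)+\frac{\lambda K}H+2LNB,$$

where young and old refer to the visit at step $h$. By Lemma A.4 and (4),

$$\sum_{k\text{ young}}(U_h^k-G_h^k)=D_h+\sum_{k\text{ old}}(G_h^k-U_h^k)\le D_h+4\Lambda K+\frac L\lambda.$$

Put $W=2\Lambda K/H+2LNB+L/\lambda$. The last two displays imply $(1-1/\Gamma)D_h\le D_{h+1}+W$, that is,

$$D_h\le\Big(1+\frac1{4H}\Big)(D_{h+1}+W).$$

Unrolling the recursion gives

$$D_1\le e^{1/4}HW\le1.3\Big(2\Lambda K+\frac{21H^2NL^3}\lambda+\frac{4H^2NL^2\zeta_0}{\lambda^2}\Big).$$

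Together with (9), this proves the theorem. $\square$

### B.2 Proofs of Corollaries 3.1 and 3.2

In Corollary 3.1, if $\lambda$ is truncated at $1/2$, the claimed bound exceeds $K$ and holds trivially. Otherwise $\lambda\ge\lambda_1\ge1/K$, and Theorem 3.1 applies.

In case (i), the last two terms of the theorem equal $28\lambda_1K$ and $0$. In case (ii), they equal $28\lambda_1^2K/\lambda\le28\lambda K$ and $6\lambda_2^3K/\lambda^2\le6\lambda K$. The statement about $a^*$-irrelevant abstractions follows from Remark 2.1.

For Corollary 3.2, use a partition with diameter $\rho=K^{-1/(d+2)}$ and take $\pi=\pi^*$. For an optimal cell $c$, let $\theta_h(c)$ be the supremum of $Q_h^*$ over the pairs $(s,\pi_h^*(s))$ in $c$. Every pair $p$ in $c$ then satisfies $|Q_h^*(p)-\theta_h(c)|\le\rho$. So Assumption 1 holds with $\eta=\zeta=\rho$ and $N=\mathcal O(\rho^{-d})$. Now apply Corollary 3.1(i). $\square$

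### B.3 Proof of Theorem 3.2

**Parameters.** Let $M=N-1\ge16$, and set

$$x=\Big(\frac{H\zeta^2K}M\Big)^{1/3},\qquad J=\max\{1,\lfloor x\rfloor\},\qquad T=\Big\lfloor\frac KJ\Big\rfloor,\qquad\varepsilon=\frac1{20}\sqrt{\frac{HMJ}K}.$$

Since $N^4/16\le M^4/8$, we have $J\le M/2\le K$, and hence $JT\ge K/2$. Since $K\ge H^2M$ and $\zeta\le1$, we have $\varepsilon\le1/20$. Moreover,

$$\frac{(J-1)\varepsilon}H\le\frac\zeta{20}.\tag{10}$$

This is trivial for $J=1$, and otherwise follows from $J^{3/2}\le\zeta\sqrt{HK/M}$. Put $b_j=1/2-(j-1)\varepsilon/H$ for $j\in[J]$. Then $b_j$ and $b_j+\varepsilon$ lie in $[1/4,3/4]$.

**Construction.** Draw independent uniform permutations $\sigma_1,\dots,\sigma_H$ of $[M]$. Divide the first $JT$ episodes into $J$ phases of length $T$. Any remaining episodes repeat the initial state of phase $J$. In phase $j$, the feasible actions at step $h$ are

$$\mathcal A_{h,j}=[M]\setminus\{\sigma_h(1),\dots,\sigma_h(j-1)\}.$$

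A *live* state records $j$, the current step, and the sets $\mathcal A_{1,j},\dots,\mathcal A_{H,j}$. Action $a$ belongs to cell $a$. There is also an absorbing state with zero reward and a single action, which belongs to cell $N$.

Every episode starts in a live state. After action $a$ is played in a live state at step $h$, an independent coin lands heads with probability $1/H$.

- On heads, the learner receives a Bernoulli reward with mean $b_j+\varepsilon\mathbf 1\{a=\sigma_h(j)\}$ and moves to the absorbing state.
- On tails with $h<H$, it receives zero and stays live.
- On tails with $h=H$, it receives a Bernoulli reward with mean $b_j$.

At most one Bernoulli reward is paid, so returns lie in $[0,1]$. We reveal the coins to the learner, which can only help it.

**Verification of Assumption 1.** Let $\omega_h=1-(1-1/H)^{H-h+1}$. In phase $j$, the optimal action at step $h$ is $\sigma_h(j)$, with value $b_j+\varepsilon\omega_h$. Every other feasible action is worse by exactly $\varepsilon/H$.

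Give cell $\sigma_h(j')$ the nominal value $b_{j'}+\varepsilon\omega_h$ for $j'\in[J]$, and give cell $N$ the nominal value zero. Cell $\sigma_h(j')$ is feasible only in phases $j\le j'$. In phase $j'$ its value equals the nominal one. In a phase $j<j'$ its value exceeds the nominal one by

$$b_j-b_{j'}-\frac\varepsilon H=\frac{(j'-j-1)\varepsilon}H.$$

This lies in $[0,\zeta]$ by (10). So Assumption 1 holds with $\eta=0$ for every choice of the permutations.

**Regret.** We use the change-of-measure argument of Auer et al. (2002). Fix $h$ and $j$. Condition on the other permutations and on $\sigma_h(1),\dots,\sigma_h(j-1)$. Then $\sigma_h(j)$ is uniform on $\mathcal A_{h,j}$, a set with at least $M/2$ elements. It has no influence on the earlier phases.

Let $\mathbb P_a$ be the law of the interaction through phase $j$ when $\sigma_h(j)=a$. Let $\mathbb P_0$ be the law when no action receives the bonus $\varepsilon$ at step $h$ of phase $j$. Let $T_a$ count the plays of $a$ at that step in that phase. The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, so the chain rule gives

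$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=\frac{\mathbb E_0[T_a]}H\,\mathrm{kl}(b_j,b_j+\varepsilon)\le\frac{16\varepsilon^2}{3H}\,\mathbb E_0[T_a].$$

By Pinsker's inequality, $\mathbb E_a[T_a]\le\mathbb E_0[T_a]+T\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_a)/2}$. Average over $a$, and use Jensen's inequality together with $\sum_a\mathbb E_0[T_a]\le T$. This gives

$$\frac1{|\mathcal A_{h,j}|}\sum_{a\in\mathcal A_{h,j}}\mathbb E_a[T_a]\le\frac{2T}M+T\sqrt{\frac{16\varepsilon^2T}{3HM}}\le\frac T8+\frac T8.$$

The last step uses $M\ge16$ and $\varepsilon^2T\le HM/400$.

Whatever the learner does, an episode is live at step $h$ with probability $(1-1/H)^{h-1}\ge1/e$. The expected number of suboptimal actions at step $h$ of phase $j$ is therefore at least $(1/e-1/4)T\ge T/9$. Summing over $h$ and $j$ in (1), the expected regret averaged over the permutations is at least

$$HJ\cdot\frac T9\cdot\frac\varepsilon H\ge\frac{\varepsilon K}{18}=\frac{\sqrt{HMJK}}{360}.$$

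Some fixed choice of the permutations attains this average. Finally, we have $J\ge\max\{1,x\}/2$, $\sqrt{HMxK}=(H^2M\zeta)^{1/3}K^{2/3}$ and $M\ge16N/17$. These give the stated bound. $\square$

### B.4 Proof of Proposition 3.1

(i) Let the state at step $h$ of episode $k$ be $(k,h)$, regardless of earlier actions. Each state has two actions. One of them, chosen independently and uniformly for each state, pays $\eta$. The other pays zero. Put all pairs at step $h$ in one cell with nominal value $(H-h+1)\eta$. Then Assumption 1 holds with $\zeta=0$. No state is visited twice, so on average over the instance the learner loses $\eta/2$ at every step.

(ii) Let the state be the sequence of binary actions taken so far in the episode. Divide the first $\ell\lfloor H/\ell\rfloor$ steps into blocks of length $\ell$, and give each block an independent uniform secret in $\{0,1\}^\ell$. The last step of a block pays $\eta$ if the actions in the block spell its secret. All other rewards are zero.

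Playing the current secret bit is optimal in every state, and any action is optimal after the last block. At a given step, the optimal values of two states differ by at most $\eta$, according to whether the current secret can still be completed. So a single label satisfies Definition 1.

Fix a block, and condition on the other secrets and on the learner's randomness. Until it first spells this block's secret, the learner acts as it would if the block never paid. In that environment it tries at most $K$ strings. It therefore finds the secret with probability at most $K/2^\ell\le1/2$, and otherwise loses $\eta K$ on this block. Summing over the blocks bounds the average regret from below, and some fixed choice of the secrets attains this average. $\square$
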